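\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\median}{{\rm median}}
\newcommand{\Pol}{{\rm Pol}}
\newcommand{\Pack}{{\rm Pack}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gen}[1]{\langle #1\rangle}
\renewcommand{\mid}{\,:\,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Characterizing the projections of Horn and two-variable integer linear systems by closedness under operations}
\author{Claude}
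\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The integer solutions of a Horn system of linear inequalities are closed under the minimum operation, and those of a two-variable-per-inequality system are closed under the median operation.
Kimura, Makino, Yamada, and Yoshizumi showed that the converse fails for the median and asked whether it holds for the minimum.
In this paper, we show that it fails for the minimum too, but that both converses hold for rational polyhedra, bounded or not, once auxiliary integer variables are allowed.
More generally, let $\Gamma$ be any class of rational inequalities that contains the monotone two-variable inequalities.
We prove that a projection of the integer points in a rational polyhedron can be described by inequalities from $\Gamma$, with auxiliary integer variables, if and only if it is closed under all operations that preserve $\Gamma$.
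Our main result is that Horn descriptions can be found in polynomial time: given a rational system in $n$ variables whose integer solutions are promised to be closed under the minimum, we compute a Horn system with at most $3n^2$ auxiliary variables whose integer solutions project onto them.
This leads to a dichotomy.
Unless $\Gamma$ has the expressive power of the Horn inequalities, the dual Horn inequalities, or all inequalities, already a tetrahedron may need a number of auxiliary variables that is exponential in its encoding length.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In this paper, we ask when a closure property of the integer points in a polyhedron is explained by the form of some system of inequalities describing them.
Two classical forms are \emph{Horn} systems, in which each inequality $ax\ge\beta$ has at most one positive coefficient, and \emph{two-variable-per-inequality} (TVPI) systems.
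When the variables are bounded, both can be solved over the integers in pseudo-polynomial time~\cite{HMNT93,MaD02,KiM16}.
The integer solutions of a Horn system are closed under the componentwise minimum, and those of a TVPI system are closed under the componentwise median.
For sets of 0/1 vectors, these closure properties characterize the two forms~\cite{Hor51,Sch78}.

Kimura, Makino, Yamada, and Yoshizumi~\cite{KMYY24} looked for such characterizations over the integers and found one for TVPI systems with coefficients in $\{0,\pm1\}$.
They also showed that median-closed integer points of a polyhedron need not be the solutions of a TVPI system.
Their paper ends by asking for further relations between polyhedral representations and operations, and in particular whether min-closed integer points of a polyhedron are always the solutions of a Horn system.

The answer to the last question is negative, already in dimension three (Example~\ref{ex:tetrahedron}).
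However, closedness under an operation is inherited by projections, so it cannot tell a system from a system with hidden variables.
For this reason, the Galois theory used in the constraint satisfaction problem (CSP) allows existentially quantified variables.
We therefore consider \emph{lifts} of a set $S\subseteq\Z^n$, that is, rational linear systems with auxiliary integer variables whose integer solutions project onto $S$.
Two questions arise.
Does closedness imply that a lift of the corresponding form exists?
If so, can a small one be found?

We answer both questions for every class $\Gamma$ of rational inequalities that contains the \emph{monotone} inequalities $\alpha x-\alpha'y\ge\beta$ ($\alpha,\alpha'\ge0$).
\begin{itemize}
\item \emph{Existence} (Theorem~\ref{thm:characterization}).
A set that has some lift has a lift consisting of inequalities from $\Gamma$ if and only if it is closed under all operations that preserve $\Gamma$.
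In particular, it has a Horn lift if and only if it is min-closed, and a TVPI lift if and only if it is median-closed.
\item \emph{A polynomial-time algorithm} (Theorem~\ref{thm:algorithm}).
Given a rational system $Ax\ge b$ in $n$ variables whose set of integer solutions is min-closed, one can compute in polynomial time a Horn lift of this set with at most $3n^2$ auxiliary variables.
The polyhedron may be unbounded.
\item \emph{A dichotomy} (Theorem~\ref{thm:dichotomy}).
Lifts from $\Gamma$ of the closed solution sets of rational systems can be computed in polynomial time if $\Gamma$ has the expressive power of the Horn, the dual Horn, or all inequalities.
For every other $\Gamma$, four inequalities in three variables with $O(\log N)$-bit coefficients may need $N-1$ auxiliary variables.
This lower bound is unconditional.
\end{itemize}
The second result is the central one.
It says that min-closedness, which is a property of the solution set and need not be visible in any input inequality, can always be turned into the Horn form at polynomial cost.
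The algorithm does not test min-closedness, and it does not decide integer feasibility, which is NP-complete even for monotone inequalities~\cite{Lag85}.
As a by-product of the first result, we obtain five constraints from which all min-closed relations of Presburger arithmetic can be built (Corollary~\ref{cor:presburger}).

\subsection*{Related work}

Over a finite domain, the existence question is well understood.
\begin{itemize}
\item A relation is definable from a set of relations by conjunction, equality, and existential quantification if and only if it is closed under all operations that preserve them~\cite{Gei68,BKKR69}.
\item In the Boolean case the resulting classes form Post's lattice~\cite{Pos41}, and Creignou, Kolaitis, and Zanuttini~\cite{CKZ08} list clauses that describe them.
The classes in Section~\ref{sec:signs} correspond to the Boolean classes that contain implication and the constants.
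\item Over a finite ordered set, min-closed and median-closed relations are described by Horn clauses and by binary clauses, respectively, whose literals compare a variable with a constant~\cite{JeC95,JCC98}.
\end{itemize}
The last result gives Horn and TVPI lifts of \emph{finite} sets, with a 0/1 variable for each coordinate and each threshold.
These lifts have exponential size in general, and the construction does not apply to unbounded sets.

Over an infinite domain the first result fails in general.
The characterizations closest to ours are the following.
\begin{itemize}
\item A polyhedron is min-closed as a subset of $\R^n$ if and only if it has a Horn description~\cite{Vei89}; see also~\cite{CoV72}.
\item Bodirsky and Mamino describe the max-closed~\cite{BoM18a} and the median-closed~\cite{BoM18b} semilinear subsets of $\mathbb{Q}^n$ by disjunctions of inequalities.
They also generate the former from finitely many relations.
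\item Without auxiliary variables, difference constraints~\cite{Mur03} and TVPI systems with unit coefficients~\cite{KMYY24,KMYY26} are characterized over $\Z$ by closedness under operations.
No family of operations does this for general TVPI systems~\cite{KMYY26}.
\end{itemize}
The results over $\R$ and $\mathbb{Q}$ do not transfer to $\Z$, since the convex hull of a min-closed set need not be min-closed.

The sets that have some lift were characterized by Jeroslow and Lowe~\cite{JeL84}.
Basu, Martin, Ryan, and Wang~\cite{BMRW19} describe them by inequalities with nested roundings.
Holroyd, Levine, and Winkler~\cite{HLW19} express increasing functions of the form ``linear plus periodic'' by sums and rounded divisions.
Lemma~\ref{lem:rounded} is in the spirit of these results; what we need from it is control of the signs for an arbitrary recession cone.
Our algorithm stores several bounded numbers in one integer, a device familiar from hardness proofs such as~\cite{Lag85}.

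\subsection*{Outline}
Section~\ref{sec:preliminaries} fixes the terminology and recalls some polyhedral facts.
Section~\ref{sec:signs} relates the signs of an inequality to the operations that preserve it.
Section~\ref{sec:lifts} characterizes the sets with lifts of a given form, and Section~\ref{sec:size} determines when small lifts can be found.
Section~\ref{sec:conclusion} lists some remaining questions.

\section{Preliminaries}
\label{sec:preliminaries}

We write $[n]=\{1,\dots,n\}$, $\one$ for the all-one vector, and $ax$ for the inner product of $a$ and $x$.
Unless stated otherwise, systems are finite, inequalities have integer coefficients and right-hand sides, and numbers are encoded in binary.
A \emph{class} is a set of inequalities that is invariant under renaming the variables.

\begin{definition}[Type]
An inequality $ax\ge\beta$ has \emph{type} $(k,\ell)$ if $a$ has $k$ positive and $\ell$ negative entries.
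It is \emph{Horn} if $k\le1$, \emph{dual Horn} if $\ell\le1$, \emph{monotone} if $k,\ell\le1$, and \emph{TVPI} if $k+\ell\le2$.
\end{definition}

\begin{definition}[Lift]
A system $Ax+A'y\ge b$ is a \emph{lift} of $S\subseteq\Z^n$ with $s$ \emph{auxiliary variables} if
\[
S=\{x\in\Z^n\mid Ax+A'y\ge b\text{ for some }y\in\Z^s\}.
\]
It is a \emph{$\Gamma$-lift} if all its inequalities belong to the class $\Gamma$.
A set is \emph{liftable} if it has a lift.
\end{definition}

Thus the liftable sets are the coordinate projections of the sets of integer points in rational polyhedra.

\begin{definition}[Closedness]
An operation $\varphi:\Z^r\to\Z$ acts on vectors componentwise.
For a family $\F$ of operations, a set $S$ is \emph{$\F$-closed} if $\varphi(x^1,\dots,x^r)\in S$ whenever $\varphi\in\F$ and $x^1,\dots,x^r\in S$.
An inequality is \emph{$\F$-closed} if its set of integer solutions is.
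We write $\Pol(\Gamma)$ for the family of all operations under which every inequality in $\Gamma$ is closed.
\end{definition}

Closedness is preserved by intersections, projections, and the addition of unconstrained coordinates.
Hence a set with a $\Gamma$-lift is $\Pol(\Gamma)$-closed.
This gives the easy direction of each characterization below.

\begin{definition}[Lattice operation]
A \emph{lattice operation} is an operation given by a term built from variables with $\min$ and $\max$.
\end{definition}

The median of three numbers is an example, and so is every other order statistic.
A lattice operation is also defined on $\R$ and on $\{0,1\}$.
It is nondecreasing in each argument, and it commutes with every nondecreasing map.

The next lemma is standard.

\begin{lemma}
\label{lem:box}
Let $S=\{x\in\Z^n\mid Ax\ge b\}$ and $C=\{c\in\R^n\mid Ac\ge0\}$.
Given $A$, $b$, and a positive integer $Q$, one can compute in polynomial time a positive integer $U$ such that
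\[
S=(S\cap[-U,U]^n)+Q(C\cap\Z^n).
\]
\end{lemma}

\begin{proof}
Let $M\ge1$ bound the absolute values of the entries of $A$ and $b$, and put $\Delta=n!M^n$ and $U=(nQ+1)\Delta$.
Let $x\in S$.
By Cramer's rule and Carath\'eodory's theorem, $x=p+\sum_{t=1}^n\lambda_tc^t$, where $Ap\ge b$, $\lambda_t\ge0$, $c^t\in C\cap\Z^n$, and the entries of $p$ and $c^t$ are at most $\Delta$ in absolute value (see the proof of~\cite[Theorem~17.1]{Sch86}).
Then $v=\sum_t\lfloor\lambda_t/Q\rfloor c^t$ lies in $C\cap\Z^n$, and $x-Qv\in S\cap[-U,U]^n$.
The other inclusion is clear.
\end{proof}

It implies the following form of the description in~\cite{JeL84}.

\begin{lemma}
\label{lem:periodic}
If $S\subseteq\Z^n$ is liftable, then $S=F+q\{v\in\Z^n\mid Hv\ge0\}$ for some finite set $F\subseteq\Z^n$, positive integer $q$, and integer matrix $H$.
\end{lemma}

\begin{proof}
Let $\hat S\subseteq\Z^{n+s}$ be the set of integer solutions of a lift, let $\hat C$ be the cone defined by the homogeneous system, and let $\pi$ be the projection to $\R^n$.
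The cone $C=\pi(\hat C)$ is rational and polyhedral, say $C=\{v\mid Hv\ge0\}$.
The monoid $C\cap\Z^n$ is finitely generated, and each generator has a rational preimage in $\hat C$.
Let $q$ be a common denominator of these preimages.
Then $S+q(C\cap\Z^n)\subseteq S$.
By Lemma~\ref{lem:box}, $\hat S=\hat F+q(\hat C\cap\Z^{n+s})$ for a finite set $\hat F\subseteq\hat S$.
Hence $F=\pi(\hat F)$ has the required property.
\end{proof}

For $i\in[n]$, define the cones
\[
N_i=\{d\in\R^n\mid d\ge0,\ d_i=0\},\qquad
M_i=\{h\in\R^n\mid h_j\le0\text{ for all }j\ne i\}.
\]
The dual of a cone $C$ is $C^*=\{h\mid hc\ge0\text{ for all }c\in C\}$.
Note that $M_i=(-N_i)^*$, and so $(C-N_i)^*=C^*\cap M_i$.

\begin{lemma}[see~\cite{Vei89}]
\label{lem:heads}
If $X\subseteq\R^n$ is min-closed, then $X=\bigcap_{i\in[n]}(X-N_i)$.
\end{lemma}

\begin{proof}
If $y^i\in X$ and $y^i-x\in N_i$ for all $i$, then $x=\min(y^1,\dots,y^n)\in X$.
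The other inclusion is clear.
\end{proof}

\section{Sign patterns and closure properties}
\label{sec:signs}

In this section, we classify the classes that contain the monotone inequalities and find lattice operations for each of them.
We begin by reducing closedness of an inequality to a Boolean condition.

\begin{definition}
Let $R_{k,\ell}\subseteq\{0,1\}^{k+\ell}$ be the solution set of the clause
\[
\xi_1\vee\dots\vee\xi_k\vee\neg\xi_{k+1}\vee\dots\vee\neg\xi_{k+\ell}.
\]
The type $(k,\ell)$ is \emph{admissible} for a family $\F$ of lattice operations if $R_{k,\ell}$ is $\F$-closed.
\end{definition}

The type $(1,1)$ is always admissible, since lattice operations are nondecreasing.
If $(k,\ell)$ is admissible, then so is every componentwise smaller type, as one sees by making some literals false.

For $p\in\R^n$ and $I^+,I^-\subseteq[n]$, not necessarily disjoint, define
\begin{equation}
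\label{eq:chi}
\chi(x)=\bigl(([x_j>p_j])_{j\in I^+},\ ([x_j\ge p_j])_{j\in I^-}\bigr),
\end{equation}
where brackets denote truth values.
The map $\chi$ commutes with lattice operations.
Moreover, $\chi(x)\in R_{|I^+|,|I^-|}$ if and only if $x_j>p_j$ for some $j\in I^+$ or $x_j<p_j$ for some $j\in I^-$.

\begin{lemma}
\label{lem:type}
Let $\F$ be a family of lattice operations, and let $ax\ge\beta$ have type $(k,\ell)$.
The following are equivalent.
\begin{itemize}
\item[(i)] The inequality is $\F$-closed.
\item[(ii)] The type $(k,\ell)$ is admissible for $\F$.
\item[(iii)] The set of real solutions of the inequality is $\F$-closed.
\end{itemize}
The implication (ii) $\Rightarrow$ (iii) also holds for real $a$ and $\beta$.
\end{lemma}

\begin{proof}
We may assume $a\ne0$.
Let $I^+$ and $I^-$ be the positions of the positive and the negative entries of $a$.
The implication (iii) $\Rightarrow$ (i) is clear.

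For (i) $\Rightarrow$ (ii), let $\alpha$ be the least absolute value of a nonzero entry of $a$, and choose $p\in\Z^n$ with $\beta-\alpha\le ap<\beta$.
The box $\prod_j\{p_j,\,p_j+{\rm sgn}(a_j)\}$ is $\F$-closed, and $p$ is its only point that violates the inequality.
Hence the other points form an $\F$-closed set, which $\chi$ maps onto $R_{k,\ell}$.

For (ii) $\Rightarrow$ (iii), suppose that $x^1,\dots,x^r$ satisfy the inequality and $p=\varphi(x^1,\dots,x^r)$ does not, where $\varphi\in\F$.
Since $ax^t>ap$, we have $\chi(x^t)\in R_{k,\ell}$ for all $t$.
Hence $\chi(p)\in R_{k,\ell}$, which is false.
\end{proof}

\begin{definition}[Basic classes]
For $r\in\{1,2,\dots,\infty\}$, the class $\Pack_r$ consists of the monotone inequalities and the inequalities of type $(0,\ell)$ with $\ell\le r$.
The class $\Cov_r$ consists of the monotone inequalities and those of type $(k,0)$ with $k\le r$.
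The \emph{basic classes} are these classes and the classes of Horn, dual Horn, TVPI, and all inequalities.
\end{definition}

Note that $\Pack_1=\Cov_1$ is the class of monotone inequalities.
For a class $\Gamma$, let $\gen{\Gamma}$ be the class of inequalities whose sets of integer solutions have $\Gamma$-lifts.
A set has a $\Gamma$-lift if and only if it has a $\gen{\Gamma}$-lift.

\begin{proposition}
\label{prop:basic}
If $\Gamma$ contains all monotone inequalities, then $\gen{\Gamma}$ is a basic class.
\end{proposition}

\begin{proof}
We first show that if $\gen{\Gamma}$ contains one inequality $\sum_ja_jy_j\ge\beta$ of type $(k,\ell)\ne(0,0)$, where all $a_j\ne0$, then it contains every inequality of this or a smaller type.
Write the latter as $\sum_ja'_jx_j\ge\beta'$ with $a'_j/a_j\ge0$.
Put $M=\prod_j|a_j|$, and choose an integer vector $c$ with $M(\beta'-1)<\beta-ac\le M\beta'$.
This is possible because $|a_1|\le M$.
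Each equation $y_j=(Ma'_j/a_j)x_j+c_j$ is a pair of monotone inequalities.
Under these equations, $ay\ge\beta$ is equivalent to $a'x\ge\beta'$ for integer $x$.

Hence $\gen{\Gamma}$ is determined by its set $\Sigma$ of types, which is closed downward and contains $(1,1)$.
Moreover,
\begin{equation}
\label{eq:resolution}
(k,\ell),(k',\ell')\in\Sigma,\quad k,\ell'\ge1
\quad\Longrightarrow\quad
(k+k'-1,\ \ell+\ell'-1)\in\Sigma.
\end{equation}
Indeed, an inequality of the last type can be written as $u+u'\ge\beta$ with linear forms $u$ and $u'$ of types $(k-1,\ell)$ and $(k',\ell'-1)$.
It has the lift $u+y\ge\beta$, $u'-y\ge0$.

Suppose that $(1,2)\in\Sigma$.
Then $\Sigma$ contains all Horn types by~\eqref{eq:resolution}.
If it contains another type, then $(2,0)\in\Sigma$.
In that case \eqref{eq:resolution} turns $(k,\ell)$ into $(k+1,\ell-1)$ whenever $\ell\ge1$, and $\Sigma$ contains all types.
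The case $(2,1)\in\Sigma$ is symmetric.

In the remaining case, every type in $\Sigma$ other than $(1,1)$ has a zero entry.
If $(2,0)\notin\Sigma$ or $(0,2)\notin\Sigma$, then $\gen{\Gamma}$ is some $\Pack_r$ or $\Cov_r$.
If both are in $\Sigma$, then \eqref{eq:resolution} excludes $(0,3)$ and $(3,0)$, and $\gen{\Gamma}$ is the TVPI class.
\end{proof}

\begin{proposition}
\label{prop:table}
Each basic class is the class of all $\F$-closed inequalities, where $\F$ is the following family of lattice operations.
\begin{center}
\begin{tabular}{ll}
\hline
class & operations\\
\hline
Horn & $\min$\\
dual Horn & $\max$\\
TVPI & $\median$\\
$\Pack_r$ & $\min(x,\max(y,z))$ and, if $r<\infty$, the second smallest of $r+1$ numbers\\
$\Cov_r$ & $\max(x,\min(y,z))$ and, if $r<\infty$, the second largest of $r+1$ numbers\\
all inequalities & none\\
\hline
\end{tabular}
\end{center}
\end{proposition}

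\begin{proof}
The class $\Gamma$ of $\F$-closed inequalities contains the monotone inequalities and equals $\gen{\Gamma}$.
It is therefore basic, and by Lemma~\ref{lem:type} it can be identified by testing types.
For $\min$, the type $(1,2)$ is admissible and $(2,0)$ is not.
For $\median$, the types $(2,0)$ and $(0,2)$ are admissible and $(0,3)$ is not.
The operation $\min(x,\max(y,z))$ admits every type $(0,\ell)$, because its value is at most $x$.
It does not admit $(1,2)$, because it maps $(1,1,1)$, $(0,1,0)$, $(0,0,1)$ to $(0,1,1)$.
The second smallest of $r+1$ numbers admits $(0,r)$ by the pigeonhole principle.
It does not admit $(0,r+1)$, as the $r+1$ vectors with exactly one zero show.
The other rows follow by symmetry.
\end{proof}

\section{Lifts and closedness under operations}
\label{sec:lifts}

We now pass from single inequalities to arbitrary liftable sets.

\subsection{Main results}

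The results of this section rest on the following theorem, which is proved in Subsection~\ref{subsec:remaining}.

\begin{theorem}
\label{thm:lattice}
Let $\F$ be a family of lattice operations.
A liftable set is $\F$-closed if and only if it has a lift in which every inequality is $\F$-closed.
\end{theorem}

\begin{theorem}
\label{thm:characterization}
Let $S\subseteq\Z^n$ be liftable.
\begin{itemize}
\item[(i)] $S$ has a Horn (resp., dual Horn) lift if and only if it is closed under $\min$ (resp., $\max$).
\item[(ii)] $S$ has a TVPI lift if and only if it is closed under $\median$.
\item[(iii)] $S$ has a monotone lift if and only if it is closed under both $\min$ and $\max$.
\item[(iv)] Let $\Gamma$ be any class containing all monotone inequalities.
Then $S$ has a $\Gamma$-lift if and only if it is $\Pol(\Gamma)$-closed, and this holds if and only if it is closed under the operations listed for $\gen{\Gamma}$ in Proposition~\ref{prop:table}.
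\end{itemize}
\end{theorem}

\begin{proof}
Parts (i)--(iii) follow from Theorem~\ref{thm:lattice} and Proposition~\ref{prop:table}.
For (iv), the class $\gen{\Gamma}$ is basic by Proposition~\ref{prop:basic}.
Let $\F$ be the family listed for it, so that $\F\subseteq\Pol(\Gamma)$.
A set with a $\Gamma$-lift is $\Pol(\Gamma)$-closed and hence $\F$-closed.
Conversely, if $S$ is $\F$-closed, then it has a $\gen{\Gamma}$-lift by Theorem~\ref{thm:lattice}, and hence a $\Gamma$-lift.
\end{proof}

Part (i) gives an integer counterpart of the finite basis theorem of Bodirsky and Mamino~\cite[Theorem~3.2]{BoM18a}.
The decomposition of a single Horn inequality in the proof follows theirs.

\begin{corollary}
\label{cor:presburger}
A set $S\subseteq\Z^n$ is min-closed and definable in Presburger arithmetic if and only if it is a projection of the integer solutions of a finite system of constraints of the forms
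\[
x=1,\qquad x=-1,\qquad x\ge y+z,\qquad 2x\ge y,\qquad x\ge\min(y,z).
\]
It is min-closed and liftable if and only if the first four forms suffice.
\end{corollary}

\begin{proof}
The if parts are clear.
By adding a multiple of one variable to both sides, a Horn inequality can be written as $2^kx\ge y_1+\dots+y_s$, where each $y_t$ is a variable or $\pm1$.
A chain of sums followed by a chain of halvings expresses this by the first four forms.
Together with Theorem~\ref{thm:characterization}~(i), this proves the second statement.

A Presburger-definable set is a finite union of liftable sets~\cite{GiS66}.
We may thus assume that $S=S_1\cup\dots\cup S_r$, where $r\ge1$ and each $S_k$ is nonempty and liftable.
Define
\[
E_{k,i}=\{(x,t)\in\Z^{n+1}\mid y\ge x-s\one\text{ and }t\ge y_i+2s\text{ for some }y\in S_k\text{ and integer }s\ge0\}.
\]
This set is liftable.
It is closed downward in $x$ and upward in $t$, so it is min-closed and has a Horn lift.
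For every $x$ there is some $t$ with $(x,t)\in E_{k,i}$.
Such a $t$ can be chosen with $t\le x_i$ if and only if $x\in S_k-N_i$, since $x_i\ge y_i+2s\ge x_i+s$ forces $s=0$ and $y_i=x_i$.
By Lemma~\ref{lem:heads}, $x\in S$ if and only if there are integers $t_{k,i}$ such that $(x,t_{k,i})\in E_{k,i}$ for all $k,i$ and $x_i\ge\min_kt_{k,i}$ for all $i$.
The last condition is a chain of constraints of the fifth form.
\end{proof}

\subsection{Remaining proofs}
\label{subsec:remaining}

A \emph{rounded inequality} on $u\in\Z^r$ is a condition
\[
\sum_{j=1}^rh_j\left\lceil\frac{u_j-p_j}{Q}\right\rceil\ge\gamma
\]
with integer data, where $Q\ge1$ and all $h_j\ge0$.
We abbreviate its left-hand side to $h\lceil(u-p)/Q\rceil$.
A set $E\subseteq\Z^r$ is \emph{closed upward} if $u\in E$ and $u\le u'\in\Z^r$ imply $u'\in E$.
The next lemma is what allows us to treat unbounded sets.

\begin{lemma}
\label{lem:rounded}
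Every nonempty liftable set $E\subseteq\Z^r$ that is closed upward is the solution set of finitely many rounded inequalities.
\end{lemma}

\begin{proof}
Write $E=F+q\{v\in\Z^r\mid Hv\ge0\}$ as in Lemma~\ref{lem:periodic}, and let $H_l$ denote the rows of $H$.
Choose a positive integer $R$ with $|H_lf|\le R$ for all $l$ and $f\in F$, and a multiple $Q$ of $q$ with $Q>2R$.
Every $u\in E$ satisfies $Hu\ge-R\one$.
As $E$ is nonempty and closed upward, it follows that $H\ge0$.
Thus $Hu\ge-R\one$ is a system of rounded inequalities with denominator one.

It remains to exclude the points $p\in\Z^r\setminus E$ with $Hp\ge-R\one$.
For such a point, let $J=\{l\mid H_lp\le R\}$ and $h=\sum_{l\in J}H_l$, and consider
\begin{equation}
\label{eq:cut}
h\lceil(u-p)/Q\rceil\ge1.
\end{equation}
The point $p$ violates~\eqref{eq:cut}.
Suppose that some $u\in E$ violates it, and put $v=\lceil(u-p)/Q\rceil$, so that $hv\le0$.
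Since $p+Qv\ge u$, we have $p+Qv\in E$.
Hence $p+Qv=f+qw$ for some $f\in F$ and $w\in\Z^r$ with $Hw\ge0$.
For $l\in J$ this gives
\[
QH_lv\ge H_lf-H_lp\ge-2R>-Q.
\]
Thus the integers $H_lv$ ($l\in J$) are nonnegative.
Their sum is $hv\le0$, so they are all zero, and therefore $H_lp\ge H_lf$ for $l\in J$.
For $l\notin J$ we have $H_lp>R\ge H_lf$.
Since also $p-f\in q\Z^r$, we obtain $p\in E$, a contradiction.

Finally, only finitely many different conditions~\eqref{eq:cut} occur.
Write $p=Qp'+\rho$ with $\rho\in\{0,\dots,Q-1\}^r$.
Then \eqref{eq:cut} reads
\[
h\lceil(u-\rho)/Q\rceil\ge1+(hp-h\rho)/Q.
\]
It depends only on $J$, $\rho$, and the integer $hp$, and we have $|hp|\le|J|R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
The if part is clear.
Let $S\subseteq\Z^n$ be liftable and $\F$-closed.
We may assume $S\ne\emptyset$.
For a pair $I=(I^+,I^-)$ of subsets of $[n]$, put
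\[
\tau_I(x)=\bigl((x_j)_{j\in I^+},\ (-x_j)_{j\in I^-}\bigr),
\]
and let $E_I$ be the set of integer vectors $u$ such that $u\ge\tau_I(x)$ for some $x\in S$.
Call $I$ admissible if the type $(|I^+|,|I^-|)$ is admissible for $\F$.
We first show that
\begin{equation}
\label{eq:decomposition}
S=\{x\in\Z^n\mid\tau_I(x)\in E_I\text{ for all admissible }I\}.
\end{equation}

The inclusion $\subseteq$ is clear.
Let $p\in\Z^n\setminus S$.
Then $\tau_I(p)\notin E_I$ for $I=([n],[n])$.
Take an inclusion-wise minimal pair $I$ with $\tau_I(p)\notin E_I$, and let $(k,\ell)=(|I^+|,|I^-|)$.
We claim that $I$ is admissible.
With $\chi$ as in~\eqref{eq:chi}, the condition $\tau_I(p)\notin E_I$ says that $\chi(S)\subseteq R_{k,\ell}$.
By minimality, for each literal of the clause there is a point $x\in S$ such that $\chi(x)$ satisfies this literal and no other.
Let $\varphi\in\F$ and $\xi^1,\dots,\xi^r\in R_{k,\ell}$.
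Choose $x^t\in S$ such that the only literal satisfied by $\chi(x^t)$ is also satisfied by $\xi^t$.
Then $\xi^t\ge\chi(x^t)$ in the first $k$ coordinates and $\xi^t\le\chi(x^t)$ in the last $\ell$ coordinates.
The vector
\[
\varphi(\chi(x^1),\dots,\chi(x^r))=\chi(\varphi(x^1,\dots,x^r))\in\chi(S)
\]
satisfies some literal.
Since $\varphi$ is nondecreasing, $\varphi(\xi^1,\dots,\xi^r)$ satisfies the same literal.
This proves the claim and~\eqref{eq:decomposition}.

Now fix an admissible pair $I$.
The set $E_I$ is nonempty, liftable, and closed upward.
By Lemma~\ref{lem:rounded}, the condition $\tau_I(x)\in E_I$ is a finite conjunction of conditions
\[
\sum_{j\in I^+}h_j\left\lceil\frac{x_j-p_j}{Q}\right\rceil-\sum_{j\in I^-}h'_j\left\lfloor\frac{x_j+p'_j}{Q}\right\rfloor\ge\gamma
\qquad(h_j,h'_j\ge0).
\]
For each of them, introduce new variables $y_j$ and $y'_j$ for the rounded terms.
They are defined by the monotone inequalities
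\[
0\le Qy_j-x_j+p_j\le Q-1,\qquad 0\le x_j+p'_j-Qy'_j\le Q-1.
\]
The condition becomes $\sum_{j\in I^+}h_jy_j-\sum_{j\in I^-}h'_jy'_j\ge\gamma$, whose type is at most $(|I^+|,|I^-|)$.
All these inequalities are $\F$-closed by Lemma~\ref{lem:type}.
Taken over all admissible $I$, they form a lift of $S$ by~\eqref{eq:decomposition}.
\end{proof}

\subsection{Min-closedness does not give a Horn system without auxiliary variables}

The following example answers the question of~\cite{KMYY24} as it was posed.
It will also give the lower bound in Section~\ref{sec:size}.

\begin{example}
\label{ex:tetrahedron}
For an integer $N\ge3$, let
\[
p=(2N+1,\ 2N,\ 4N+1),\qquad q^t=(t,\ N+t,\ N+2t+1)\quad(t=0,\dots,N).
\]
Every $x\in\R^3$ can be written as $x=\lambda q^0+\mu p+\nu(1,1,2)$, where
\[
\lambda=x_3-x_1-x_2,\qquad\mu=x_1-x_2+N\lambda,\qquad\nu=x_1-(2N+1)\mu.
\]
The four inequalities
\begin{equation}
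\label{eq:tetrahedron}
0\le\mu\le1-\lambda,\qquad0\le\nu\le N\lambda
\end{equation}
have integer coefficients of absolute value $O(N^2)$ in $x$.
They define the tetrahedron with vertices $0$, $p$, $q^0$, and $q^N$.
An integer solution has $\lambda\in\{0,1\}$, so the set of integer solutions is
\[
T_N=\{0,\ q^0,\ q^1,\dots,q^N,\ p\}.
\]
As $0\le q^0\le\dots\le q^N\le p$, this set is closed under all lattice operations.

Consider any Horn polyhedron containing $T_N$, possibly with real coefficients.
It is convex, and it is min-closed by Lemma~\ref{lem:type}.
Hence it contains
\[
\min(q^1,\,p/2)=(1,\ N,\ N+3),
\]
which is an integer point outside $T_N$.
Therefore $T_N$ is not the set of integer points in a Horn polyhedron.
\end{example}

\begin{remark}
There is no rational example in the plane.
Let $S\subseteq\Z^2$ be the min-closed set of integer points in a rational polyhedron.
If the integer hull is two-dimensional, then each facet contains two points of $S$.
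Their minimum would violate the facet inequality if both coefficients were positive.
If the integer hull has smaller dimension, then it lies on a line with a nonnegative direction and is described by monotone inequalities.
\end{remark}

\section{Characterizing the classes with small lifts}
\label{sec:size}

The lifts constructed in Section~\ref{sec:lifts} can be very large.
We now determine when this can be avoided for the set of integer points in a given polyhedron.

\subsection{Main results}

\begin{theorem}
\label{thm:algorithm}
There is a polynomial-time algorithm that, given $A\in\Z^{m\times n}$ and $b\in\Z^m$ such that $S=\{x\in\Z^n\mid Ax\ge b\}$ is min-closed, computes a Horn lift of $S$ with at most $3n^2$ auxiliary variables and $O(mn^2)$ inequalities.
\end{theorem}

\begin{proposition}
\label{prop:lower}
Every TVPI lift, $\Pack_\infty$-lift, or $\Cov_\infty$-lift of the set $T_N$ in Example~\ref{ex:tetrahedron} has at least $N-1$ auxiliary variables, regardless of the number of inequalities and the size of the coefficients.
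\end{proposition}

These two results are proved in the next two subsections.
Together they give the dichotomy.

\begin{theorem}
\label{thm:dichotomy}
Fix a class $\Gamma$ containing all monotone inequalities.
\begin{itemize}
\item[(i)] Suppose that $\gen{\Gamma}$ is the class of Horn, dual Horn, or all inequalities.
Given a system $Ax\ge b$ whose set of integer solutions is $\Pol(\Gamma)$-closed, one can compute a $\Gamma$-lift of this set in polynomial time.
\item[(ii)] Otherwise, for every $N\ge3$ there is a system of four inequalities in three variables, of encoding length $O(\log N)$, whose set of integer solutions is $\Pol(\Gamma)$-closed and has no $\Gamma$-lift with fewer than $N-1$ auxiliary variables.
\end{itemize}
\end{theorem}

\begin{proof}
(i):
A Horn inequality $\alpha x_0\ge\beta+\sum_{j=1}^ra_jx_j$ with $\alpha,a_j\ge0$ has the lift
\[
s_0\ge\beta,\qquad y_j\ge a_jx_j,\quad s_j\ge s_{j-1}+y_j\quad(j\in[r]),\qquad\alpha x_0\ge s_r.
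\]
Hence one fixed $\Gamma$-lift of $x\ge y+z$ converts Horn lifts into $\Gamma$-lifts in polynomial time.
The Horn case now follows from Theorem~\ref{thm:algorithm}, and the dual Horn case follows by negating all variables.
In the last case, split each input inequality into a Horn and a dual Horn inequality with one new variable, and convert both.

(ii):
By Proposition~\ref{prop:basic}, $\Gamma$ is contained in the TVPI class, in $\Pack_\infty$, or in $\Cov_\infty$.
The set $T_N$ has a monotone lift by Theorem~\ref{thm:characterization}~(iii), so it is $\Pol(\Gamma)$-closed.
By Proposition~\ref{prop:lower}, the system~\eqref{eq:tetrahedron} has the required property.
\end{proof}

\subsection{Horn lifts in polynomial time}

Following Lemma~\ref{lem:heads}, we treat each coordinate $i$ separately.
A point of $S$ has the form $f+Qv$, where $f$ is bounded and $v$ lies in the recession cone.
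We store $f$ in the low digits of an integer $z$ whose leading part is $x_i$.
For $0<\theta<1$, both $\lfloor\theta z\rfloor$ and $z-\lfloor\theta z\rfloor$ can be defined from $z$ by monotone inequalities.
This lets us move all positive coefficients of an inequality on $f$ to the single variable $z$.

\begin{lemma}
\label{lem:digits}
Suppose that we are given a system $Ax\ge b$ in $n$ variables, positive integers $U$ and $Q$, an index $i\in[n]$, and an integer matrix $H$ whose rows lie in $M_i$.
Let $F=\{f\in\Z^n\cap[-U,U]^n\mid Af\ge b\}$.
Then a Horn lift of
\[
X=\{x\in\Z^n\mid f+Qv-x\in N_i\text{ for some }f\in F\text{ and }v\in\Z^n\text{ with }Hv\ge0\}
\]
with $3n$ auxiliary variables can be computed in polynomial time.
It has one inequality for each row of $A$ and of $H$, and $O(n)$ further inequalities.
\end{lemma}

\begin{proof}
The auxiliary variables are $z_1,\dots,z_n$, $\bar z_0,\dots,\bar z_{n-1}$, and $w_1,\dots,w_n$.
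We write $z_0$ for $x_i$ and $z$ for $z_n$.
Put $K=2U+1$ and $K_j=K^{n-j}$.
For $j=0,\dots,n-1$, impose the monotone inequalities
\begin{equation}
\label{eq:digits}
0\le z-K_jz_j\le K_j-1,\qquad
0\le K_j\bar z_j-(K_j-1)z\le K_j-1.
\end{equation}
The first pair says that $z_j=\lfloor z/K_j\rfloor$, and the second says that $z-\bar z_j=\lfloor z/K_j\rfloor$.
Hence $z_j=z-\bar z_j$ for $j<n$.
Define the affine forms
\[
f_j=z_j-Kz_{j-1}-U,\qquad v_j=w_j-z\qquad(j\in[n]).
\]
Under~\eqref{eq:digits}, we have $z=K^nx_i+\sum_{j=1}^nK^{n-j}(f_j+U)$, and the numbers $f_j+U$ are the last $n$ digits of $z$ in base $K$.
Consequently, for each fixed $x$, the integer assignments to the auxiliary variables that satisfy~\eqref{eq:digits} correspond bijectively to the pairs $(f,v)$ with $f\in\Z^n\cap[-U,U]^n$ and $v\in\Z^n$.

Now impose
\begin{align}
Af&\ge b,\label{eq:c1}\\
h_i(z_0-f_i)+Q\sum_{j\ne i}h_jv_j&\ge0\qquad\text{for each row $h$ of $H$},\label{eq:c2}\\
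z_0-f_i-Qv_i&\ge0,\label{eq:c3}\\
f_j+Qv_j-x_j&\ge0\qquad(j\in[n]).\label{eq:c4}
\end{align}
Conditions~\eqref{eq:c3} and~\eqref{eq:c4} say that $f+Qv-x\in N_i$.
In particular $z_0-f_i=Qv_i$, so \eqref{eq:c2} says that $Hv\ge0$.
Thus we have a lift of $X$.

It remains to make it Horn.
Expand \eqref{eq:c1}--\eqref{eq:c4} in the variables.
Replace each term $\alpha z_j$ with $\alpha>0$ and $0\le j<n$ by $\alpha z-\alpha\bar z_j$.
By~\eqref{eq:digits}, this does not change the integer solutions.
In \eqref{eq:c1}--\eqref{eq:c3}, the variables $w_j$ have nonpositive coefficients and the variables $x_j$ with $j\ne i$ do not occur.
After the replacement, only $z$ can have a positive coefficient there.
Inequality~\eqref{eq:c4} becomes
\[
Qw_j-(Q-1)z-\bar z_j-Kz_{j-1}-x_j\ge U,
\]
where the term $\bar z_j$ is absent for $j=n$.
This inequality is also Horn.
\end{proof}

Let $C$ be the recession cone of the polyhedron.
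It would be natural to apply Lemma~\ref{lem:digits} with a matrix $H$ describing $C-N_i$.
However, this cone can have exponentially many facets.
The proof below shows that polynomially many valid inequalities suffice if $Q$ is large and sufficiently divisible.
The reason is that a point which survives a coarse test, but violates an input inequality, lies close to one of only $m$ faces of $C$.
Near such a face, the relevant inequalities on $v$ must hold with equality, so a linear basis of them is enough.

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Let $a_1,\dots,a_m$ be the rows of $A$.
Put $P=\{x\in\R^n\mid Ax\ge b\}$ and $C=\{c\in\R^n\mid Ac\ge0\}$.
By Farkas' lemma, $C^*$ is generated by $a_1,\dots,a_m$.
If $P=\emptyset$, we output $0\ge1$.
Otherwise
\[
\beta(h)=\min\{hx\mid x\in P\}
\]
is finite for every $h\in C^*$.
We use the fact that linear programs and Hermite normal forms can be computed in polynomial time~\cite{Sch86}.

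\paragraph*{Step 1: Splitting the rows.}
Suppose that $S$ contains a point $x$.
For $c,c'\in C\cap\Z^n$ and every positive integer $t$,
\[
x+t\min(c,c')=\min(x+tc,\,x+tc')\in S.
\]
Hence $\min(c,c')\in C$.
By scaling and continuity, $C$ is min-closed.
Thus $C=\bigcap_i(C-N_i)$ by Lemma~\ref{lem:heads}.
Since all these cones are polyhedral, $C^*=\sum_i(C^*\cap M_i)$.

Accordingly, we use linear programming to find rational vectors
\[
h^{k,i}\in C^*\cap M_i\quad\text{with}\quad a_k=\sum_{i=1}^nh^{k,i}\qquad(k\in[m]).
\]
If they do not exist, then $S=\emptyset$ and we output $0\ge1$.
Otherwise we define $b'\in\mathbb{Q}^m$ by $b'_k=\sum_i\beta(h^{k,i})$.

\paragraph*{Step 2: One relaxation for each row.}
For $k\in[m]$, let $\Phi_k=\{c\in C\mid a_kc=0\}$.
Compute the set $J_k$ of indices $l$ such that $a_l$ vanishes on $\Phi_k$, and note that $k\in J_k$.
Put
\[
S_k=\{x\in\Z^n\mid a_lx\ge b_l\ (l\in J_k)\},\qquad
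C_k=\{c\in\R^n\mid a_lc\ge0\ (l\in J_k)\}.
\]
The set $S_k$ is min-closed.
Indeed, there is an integer vector $c\in\Phi_k$ with $a_lc>0$ for all $l\notin J_k$.
If $x,y\in S_k$, then $x+tc$ and $y+tc$ lie in $S$ for a large integer $t$.
So $\min(x,y)+tc\in S$, which gives $\min(x,y)\in S_k$.

For each $i\in[n]$, compute an integer matrix $G_{k,i}$, possibly without rows, whose rows lie in $C_k^*\cap M_i$ and form a basis of the linear span of this cone.
This can be done in polynomial time as follows.
The cone is a linear image of
\[
\Lambda=\Bigl\{\lambda\in\R^{J_k}\mid\lambda\ge0,\ \sum_{l\in J_k}\lambda_la_l\in M_i\Bigr\}.
\]
Find a relative interior point $\lambda^0$ of $\Lambda$ and a basis of the span of $\Lambda$, and add a large multiple of $\lambda^0$ to each basis vector.
The resulting vectors, together with $\lambda^0$, lie in $\Lambda$ and have the same span as $\Lambda$.
Select a basis from their images and clear denominators.

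\paragraph*{Step 3: Choosing $Q$.}
If $G_{k,i}v=0$, then $v$ is orthogonal to $C_k^*\cap M_i=(C_k-N_i)^*$, and so $v\in C_k-N_i$.
Compute a basis of the lattice $\{v\in\Z^n\mid G_{k,i}v=0\}$.
By linear programming, write each basis vector and its negative in the form $c-d$ with rational $c\in C_k$ and $d\in N_i$.
Let $Q_0$ be the product of all denominators that occur, over all $k$ and $i$.
The set $(C_k\cap\Z^n)-N_i$ contains $0$ and is closed under addition.
Hence every positive multiple $Q$ of $Q_0$ satisfies
\begin{equation}
\label{eq:divisible}
v\in\Z^n,\quad G_{k,i}v=0\quad\Longrightarrow\quad Qv\in(C_k\cap\Z^n)-N_i.
\end{equation}

Next, let $P_k=\{x\in\R^n\mid Ax\ge b',\ a_kx\le b_k\}$.
This polyhedron is empty or has recession cone $\Phi_k$.
A row $h$ of $G_{k,i}$ is a nonnegative combination of the $a_l$ with $l\in J_k$.
Thus $h\in C^*$, and $h$ vanishes on $\Phi_k$ and is bounded on $P_k$.
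By linear programming, we can therefore choose a positive multiple $Q$ of $Q_0$, of polynomial encoding length, such that
\begin{equation}
\label{eq:large}
hx-\beta(h)<Q\qquad\text{for all $k$ and $i$, all rows $h$ of $G_{k,i}$, and all $x\in P_k$.}
\end{equation}

\paragraph*{Step 4: The output.}
Compute $U$ from $A$, $b$, and $Q$ by Lemma~\ref{lem:box}, and let $F=S\cap[-U,U]^n$.
For $i\in[n]$, let $H^i$ be an integer matrix consisting of a positive multiple of $h^{k,i}$ and the rows of $G_{k,i}$, for all $k\in[m]$.
It has at most $m(n+1)$ rows, and they all lie in $C^*\cap M_i$.
Let $X_i$ be the set in Lemma~\ref{lem:digits} for the index $i$ and the matrix $H^i$.
We output the union of the Horn lifts of $X_1,\dots,X_n$, with disjoint sets of auxiliary variables.
This is a Horn lift of $\bigcap_iX_i$ of the claimed size, and it is computed in polynomial time.

\paragraph*{Step 5: Correctness.}
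If $x\in S$, then $x=f+Qv$ with $f\in F$ and $v\in C\cap\Z^n$.
Since $H^iv\ge0$, we have $x\in X_i$ for all $i$.

Conversely, let $x\in\bigcap_iX_i$.
For each $i$, take $f^i\in F$ and $v^i\in\Z^n$ with $H^iv^i\ge0$ and $f^i+Qv^i-x\in N_i$.
Every row $h$ of $H^i$ is nonpositive on $N_i$, and therefore
\begin{equation}
\label{eq:slack}
hx\ge hf^i+Qhv^i\ge\beta(h)+Qhv^i\ge\beta(h).
\end{equation}
In particular, $h^{k,i}x\ge\beta(h^{k,i})$ for all $k$ and $i$.
Summing over $i$ gives $Ax\ge b'$.

Suppose that $a_kx<b_k$ for some $k$.
Then $x\in P_k$.
For each $i$ and each row $h$ of $G_{k,i}$, \eqref{eq:large} and~\eqref{eq:slack} give
\[
0\le Qhv^i\le hx-\beta(h)<Q.
\]
As $hv^i$ is an integer, it is zero.
Hence $G_{k,i}v^i=0$.
By~\eqref{eq:divisible}, $Qv^i=c^i-d^i$ for some $c^i\in C_k\cap\Z^n$ and $d^i\in N_i$.
The point $y^i=f^i+c^i$ lies in $S_k$, and
\[
y^i-x=(f^i+Qv^i-x)+d^i\in N_i.
\]
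This holds for every $i$, and $S_k$ is min-closed.
Therefore $x\in S_k$ by Lemma~\ref{lem:heads}.
Since $k\in J_k$, this contradicts $a_kx<b_k$.
We conclude that $x\in S$.
\end{proof}

\subsection{The other classes need exponentially many auxiliary variables}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\hat P\subseteq\R^{3+s}$ be the set of real solutions of a lift of $T_N$ with $s$ auxiliary variables.
Choose integer points $u^0,\dots,u^N\in\hat P$ that project to $q^0,\dots,q^N$.
Let $r\in\hat P$ be the midpoint of two integer points of $\hat P$ that project to $0$ and $p$.
Then $(r_1,r_2)=(N+\frac12,\,N)$.

We construct integer points $y^0,\dots,y^N\in\hat P$ with the following properties.
\begin{itemize}
\item[(a)] The point $y^t$ projects to $q^t$.
\item[(b)] For each coordinate $j$, the sequence $y^0_j,\dots,y^N_j$ is nondecreasing or nonincreasing.
\item[(c)] For each $t\in[N]$, the point $w^t=\median(y^{t-1},y^t,r)$ lies in $\hat P$.
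\end{itemize}
By Lemma~\ref{lem:type}, the real polyhedron $\hat P$ is closed under the operations listed for its class in Proposition~\ref{prop:table}.

For a TVPI lift, put $y^0=u^0$ and $y^t=\median(y^{t-1},u^t,u^N)$.
Property (a) follows from $q^{t-1}\le q^t\le q^N$.
Property (b) holds because $y^t_j$ lies between $y^{t-1}_j$ and $u^N_j$.
Property (c) holds because $\hat P$ is median-closed.

For a $\Pack_\infty$-lift, $\hat P$ is closed under $\min(x,\max(y,z))$, and hence under $\min$.
Put $y^t=\min(u^t,\dots,u^N)$.
Then (a) holds and $y^{t-1}\le y^t$.
It follows that $w^t=\min(y^t,\max(y^{t-1},r))\in\hat P$.
For a $\Cov_\infty$-lift, put $y^t=\max(u^0,\dots,u^t)$ and use $w^t=\max(y^{t-1},\min(y^t,r))$.

The first two coordinates of $w^t$ are $t$ and $N+t-1$.
No point of $T_N$ has these two coordinates, so $w^t$ is not an integer point.
Hence, for each $t\in[N]$, there is a coordinate $j\ge3$ such that $r_j$ lies strictly between $y^{t-1}_j$ and $y^t_j$.
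By (b), a given coordinate has this property for at most one $t$.
There are $s+1$ coordinates $j\ge3$, and so $s+1\ge N$.
\end{proof}

\section{Conclusion and future work}
\label{sec:conclusion}

For every class of rational inequalities that contains the monotone ones, closedness under operations determines which liftable sets the class can describe with auxiliary integer variables.
For the min-closed integer points of a rational polyhedron, a Horn description may need auxiliary variables, but $3n^2$ of them suffice and the description can be computed in polynomial time.
For median-closed sets and TVPI descriptions, no bound in terms of the dimension exists.

Theorem~\ref{thm:algorithm} assumes that the input system is min-closed in all its variables.
When only a projection of it is min-closed, we have proved that a Horn lift exists, and we claim no polynomial bound.
We do not know whether the bound $3n^2$ can be lowered to $O(n)$.
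It would also be interesting to know whether Theorem~\ref{thm:characterization} extends to unbounded polyhedra with irrational coefficients, when irrational lifts are allowed.
In that setting the periodicity in Lemma~\ref{lem:periodic} is no longer available.

\end{document}
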